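# Multiclass Boosting with Many Labels: A Counterexample and a Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit multiclass boosting over large label spaces. The main theorem of Brukhim, Hanneke, and Moran (COLT 2023) asserts that an agnostic learner for a class of finite DS dimension can be boosted to learn large-margin plurality votes, at a cost independent of the number of labels. We cannot give a simpler proof of this theorem, because it is false. We exhibit a class of DS dimension 1 whose large-margin plurality votes realize every binary labeling, so that no algorithm learns them.

We then prove two corrected versions with one short argument. The first keeps the conclusion and asks the weak learner to compare pairs of labels. The second keeps the hypotheses and outputs lists of $\lfloor 1/\gamma\rfloor$ labels, where $\gamma$ is the margin. This list size is optimal for every $\gamma$.

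**Keywords:** Multiclass boosting, DS dimension, List learning, Compression schemes

## 1. Introduction

Boosting builds an accurate predictor from a vote among inaccurate ones. With two labels, a large-margin vote over a learnable class is itself learnable. With many labels, the natural targets are plurality votes, and one would like to learn them at a cost that does not grow with the label space $\mathcal Y$.

Brukhim, Hanneke, and Moran (2023a), henceforth BHM, state such a result as their Theorem 1, and again as their Theorem 12.

**Claim (BHM).** *Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ have DS dimension $d$, and let $\mathcal W$ be an agnostic PAC learner for $\mathcal H$. Then some algorithm learns every $\gamma$-realizable distribution to error $\epsilon$, with probability $1-\delta$, using*
$$m=\tilde O\left(\frac{d^{3/2}+\ln(1/\delta)}{\gamma^4\epsilon^2}\right)$$
*examples and $\tilde O(\ln(m)/\gamma^2)$ calls to $\mathcal W$.*

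The Claim is false, even with unlimited computation and any finite sample size in place of $m$. A class can be easy to learn because each hypothesis announces its identity through labels that it alone uses. A plurality vote discards those labels, and the learner never sees them. This leaves the following question.

**Question.** What can be learned under the hypotheses of the Claim, and what must be assumed to obtain its conclusion?

We answer both parts. The positive results come from a single run of multiplicative weights, followed by a union bound.

### 1.1. Main results

A $k$-list assigns at most $k$ labels to each point, so an ordinary predictor is a $1$-list. The remaining definitions are in Section 2.

**Theorem 1 (Counterexample)** *For every integer $q\ge2$ there is a class $\mathcal H$ of total functions with DS dimension $1$, and a proper agnostic PAC learner $\mathcal W$ for it, such that the following holds. Let $m\ge1$, and let $B$ be any algorithm that outputs $(q-1)$-lists. It may be randomized, know $\mathcal H$, and call $\mathcal W$ any number of times. Then there is a $(1/q)$-realizable distribution $\mathcal D$ with*
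$$\mathbb P_{S\sim\mathcal D^m}\left[\operatorname{err}_{\mathcal D}(B(S))>\frac1{4q}\right]\ge\frac1{4q}.$$

Taking $q=2$ refutes the Claim for $d=1$, $\epsilon=\delta=1/10$, and every $\gamma\le1/2$.

The corrected theorem has two cases. Case (a) uses a *pairwise learner*, whose examples carry a label to be avoided as well as a label to be predicted.

**Theorem 2 (Multiclass boosting)** *Let $\gamma,\epsilon,\delta\in(0,1)$, and let $\mathcal D$ be $\gamma$-realizable by a possibly partial class $\mathcal H$. Consider either of the following cases.*

*(a) $\mathcal W$ is a pairwise learner for $\mathcal H$, $k=1$, and $\beta=\gamma$.*

*(b) $\mathcal W$ is an agnostic PAC learner for $\mathcal H$, $k\ge\lfloor1/\gamma\rfloor$ is an integer, and $\beta=\gamma-\frac1{k+1}$, which is positive.*

*Given $S\sim\mathcal D^m$, Algorithm 1 makes $T=O(\ln(2m/\beta)/\beta^2)$ calls to $\mathcal W$, each on $n=m^w(\frac\beta2,\frac\delta{2T})$ examples, where $m^w$ is the sample complexity of $\mathcal W$. If*
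$$m\ge\frac{2nT\ln(mT)+\ln(2/\delta)}{\epsilon},\tag{1}$$
*then with probability at least $1-\delta$ it outputs a $k$-list of error at most $\epsilon$.*

If $m^w(\epsilon,\delta)=\tilde O((D+\ln(1/\delta))/\epsilon^2)$, then (1) holds with
$$m=\tilde O\left(\frac{D+\ln(1/\delta)}{\beta^4\epsilon}\right).\tag{2}$$
BHM take their weak learner to have this rate with $D=d^{3/2}$, following Brukhim et al. (2022). At that rate:

- Case (a) gives the conclusion of the Claim, with $1/\epsilon$ in place of $1/\epsilon^2$.
- Case (b) with $k=\lceil2/\gamma\rceil$ gives the same bounds for lists.
- Case (b) with $k=1$ proves the Claim for each fixed $\gamma>1/2$, with constants depending on $\gamma-1/2$.

For $\gamma\le1/2$, Theorem 1 with $q=\lfloor1/\gamma\rfloor$ rules out any shorter list than case (b) allows. Hence **the smallest list size that the hypotheses of the Claim guarantee is exactly $\lfloor1/\gamma\rfloor$.**

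### 1.2. Related work

The framework is due to Mukherjee and Schapire (2013) and Brukhim et al. (2021). The latter obtain a sample bound logarithmic in $|\mathcal Y|$. The closest later work is that of Brukhim, Daniely, Mansour, and Moran (2023b). They assume a weak learner that beats random guessing within any supplied list. They boost it independently of $|\mathcal Y|$ by building an initial list and running Hedge once for each label removed. Their assumption differs from that of the Claim, and our counterexample does not affect their result. Theorem 2(b) is essentially their reduction from list learning to weak learning, and we include it because Theorem 1 shows that it is tight here.

Our class is a union of copies of the first Cantor class of Daniely et al. (2015); see also Daniely and Shalev-Shwartz (2014). Its partial analogue, with values in $\{0,\star\}$, is used by Alon et al. (2022), and we claim no novelty for the poor behavior of partial classes under aggregation. Labels that identify a hypothesis also appear in Pabbaraju (2024) and in Proposition 19 of BHM. We know of no earlier refutation of the Claim.

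The pairwise objective is the pseudo-loss of AdaBoost.M2, up to rescaling, and the weight update is Hedge. Both are due to Freund and Schapire (1997). The generalization argument is that of Littlestone and Warmuth (1986), applied to boosting as in Schapire and Freund (2012, Section 4.2). We add one device, which is to index a wrong label by the round in which it first appears. This is in the spirit of sleeping experts (Freund et al., 1997), and it removes the need for a preliminary list.

## 2. Background

Let $\mathcal X$ be a domain and $\mathcal Y$ a set of at least two labels. We make the usual measurability assumptions. A partial hypothesis may output $\star\notin\mathcal Y$, which is a vote for no label. Let $\perp$ be a further symbol that no hypothesis outputs. For $y\in\mathcal Y$ and $\ell\in\mathcal Y\cup\{\perp\}$, put
$$\sigma_h(x,y,\ell)=\mathbb 1[h(x)=y]-\mathbb 1[h(x)=\ell].$$
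The error of a list $\mu$ is $\operatorname{err}_{\mathcal D}(\mu)=\mathbb P_{(x,y)\sim\mathcal D}[y\notin\mu(x)]$.

**Definition 3 ($\gamma$-realizability)** *A sample $S$ is $\gamma$-realizable by $\mathcal H$ if some distribution $\lambda$ on $\mathcal H$ satisfies*
$$\mathbb E_{h\sim\lambda}\,\sigma_h(x,y,\ell)\ge\gamma\qquad\text{for all }(x,y)\in S\text{ and }\ell\in\mathcal Y\setminus\{y\}.\tag{3}$$
*A distribution is $\gamma$-realizable if its finite i.i.d. samples are almost surely $\gamma$-realizable.*

Replacing $\ell$ by $\perp$ cannot decrease $\sigma_h$, so (3) also holds for $\ell=\perp$.

**Definition 4 (Weak learners)** *$\mathcal W$ is a pairwise learner for $\mathcal H$ if, for every distribution $P$ on triples $(x,y,\ell)$, given $m^w(\epsilon,\delta)$ i.i.d. triples it returns $h$ such that, with probability at least $1-\delta$,*
$$\mathbb E_P\,\sigma_h\ge\sup_{h^*\in\mathcal H}\mathbb E_P\,\sigma_{h^*}-\epsilon.\tag{4}$$
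*It is an agnostic PAC learner if this is required only when $\ell=\perp$ always. It is proper if $h\in\mathcal H$.*

When $\ell=\perp$, the quantity $\mathbb E_P\,\sigma_h$ is the accuracy of $h$. So the agnostic learner is the usual one, as in BHM.

**Definition 5 (DS dimension)** *Two vectors are $i$-neighbors if they differ in coordinate $i$ and nowhere else. A pseudo-cube of dimension $d$ is a finite nonempty set $F\subseteq\mathcal Y^d$ in which every vector has an $i$-neighbor for every $i\in[d]$. The DS dimension of $\mathcal H$ is the largest $d$ such that the restriction of $\mathcal H$ to some $d$ points contains such a set.*

## 3. A Counterexample

Let $\mathcal X=\mathbb N$ and $J=[0,1]$. A *name* is a triple $\nu=(A,b,j)$, where $A\subseteq\mathcal X$ is finite or equals $\mathcal X$, $b\in[q]$, and $j\in J$. The labels are the elements of $[q]$ together with all the names. The class $\mathcal H$ consists of the functions
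$$h_\nu(x)=\begin{cases}b,&x\in A,\\ \nu,&x\notin A,\end{cases}\qquad\nu=(A,b,j).$$

Four hypotheses already show the idea. Split a finite set arbitrarily into $A_1$ and $A_2$.

| Hypothesis | Output on $A_1$ | Output on $A_2$ |
|---|---|---|
| $h_{(A_1,1,0)}$ | $1$ | $(A_1,1,0)$ |
| $h_{(A_1,1,1)}$ | $1$ | $(A_1,1,1)$ |
| $h_{(A_2,2,0)}$ | $(A_2,2,0)$ | $2$ |
| $h_{(A_2,2,1)}$ | $(A_2,2,1)$ | $2$ |

On $A_b$, label $b$ has two of the four votes and every other label has at most one. So every binary labeling is a plurality vote with margin $1/4$. The next two lemmas show that $\mathcal H$ nevertheless meets the hypotheses of the Claim.

**Lemma 6** *The DS dimension of $\mathcal H$ is $1$.*

**Proof** The class contains two distinct constant functions, so the dimension is at least 1. Suppose a restriction of $\mathcal H$ contains a pseudo-cube $F$ of dimension at least 2.

Suppose $v\in F$ has a name $\nu$ in coordinate $i$. For $i'\ne i$, an $i'$-neighbor of $v$ also has $\nu$ in coordinate $i$. Only $h_\nu$ outputs $\nu$, so the two vectors are equal, a contradiction.

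Thus no vector in $F$ contains a name, and each has the form $(b,\dots,b)$. Distinct vectors of this form differ in every coordinate, so they are not neighbors. This is again a contradiction. ■

**Lemma 7** *$\mathcal H$ has a proper, deterministic agnostic PAC learner with $m^w(\epsilon,\delta)=O\big(\epsilon^{-2}\ln\frac{q}{\epsilon\delta}\big)$.*

The learner chooses among the $q$ constants and the hypotheses whose names it has seen. The calculation is in Appendix A.

**Lemma 8** *For every finite $U\subseteq\mathcal X$ and every $f:U\to[q]$, the sample $\{(x,f(x)):x\in U\}$ is $(1/q)$-realizable.*

**Proof** Draw $b\in[q]$ and $j\in J$ uniformly and independently, and let $\lambda$ be the law of $h_{(f^{-1}(b),b,j)}$. At $x\in U$, this hypothesis outputs $f(x)$ if $b=f(x)$, and its own name otherwise. So $f(x)$ has probability $1/q$ and the other elements of $[q]$ have probability $0$. Each name also has probability $0$, since it determines $j$. ■

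**Proof [Proof of Theorem 1]** Take $\mathcal H$ as above and $\mathcal W$ from Lemma 7. Let $U=[2m]$, choose $f:U\to[q]$ uniformly at random, and let $\mathcal D_f$ be uniform on $\{(x,f(x)):x\in U\}$. By Lemma 8, $\mathcal D_f$ is $(1/q)$-realizable.

Neither $\mathcal H$ nor $\mathcal W$ depends on $f$. Hence the output $\mu$ of $B$ is determined by $S$ and the coins of $B$, and we condition on both. At least half the points of $U$ do not occur in $S$. At each such point $f(x)$ is still uniform on $[q]$, so it lies outside $\mu(x)$ with probability at least $1/q$.

The expected error is therefore at least $1/(2q)$, and the same holds for some fixed $f$. For this $f$,
$$\frac1{2q}\le\mathbb E\,\operatorname{err}_{\mathcal D_f}(\mu)\le\frac1{4q}+\mathbb P\left[\operatorname{err}_{\mathcal D_f}(\mu)>\frac1{4q}\right].\qquad■$$

**Finite versions.** The continuum $J$ is needed only to reach margin exactly $1/q$. With finite $J$, the class is countable and each name has probability at most $1/(q|J|)$, so the margin is at least $(1-1/|J|)/q$. Taking $\mathcal X=[2m]$ and $q=|J|=2$ gives a finite class with $2^{2m+2}+2$ labels on which $m$ examples do not suffice. Thus $\Omega(\log|\mathcal Y|)$ examples can be necessary even for $d=1$ and $\gamma=1/4$.

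### 3.1. The gap in the published proof

The error is in the step from Equation (15) to Equation (16) of BHM, in the proof of their Lemma 20. We use their notation in this subsection. Suppose each list $\mu(x_i)$ has $p$ distinct entries and contains $y_i$. Write $\operatorname{edge}_t(h)$ for the quantity in Line 9 of their Algorithm 2. Their distribution $\mathcal D_t$ satisfies
$$\mathbb P_{\mathcal D_t}[h(x)=y]=\frac{\mathbb P_{i\sim u_t}[h(x_i)\in\mu(x_i)]+\operatorname{edge}_t(h)}{p}.$$
Equation (16) replaces the first term of the numerator by $1$. But a hypothesis may predict outside the list, so maximizing accuracy need not maximize the edge.

For example, take our class with $q=2$, the list $\{1,2\}$, and a sample with $|A_1|=|A_2|$. Then $\mathcal D_1$ is uniform on the sample, and the best accuracy in $\mathcal H$ is $1/2$. It is attained by $h_{(A_1,1,0)}$, whose edge is $1/2$, and also by a constant, whose edge is $0$. An exact accuracy maximizer may return the constant, whereas the lemma asserts an edge of at least $\gamma/2$.

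## 4. Multiclass Boosting

We turn to Theorem 2. In $T$ rounds, at most $T$ wrong labels receive a vote at any training point. We therefore give each example $T$ *slots*. In case (a), slot $s$ is empty through round $s$, and afterwards holds the wrong label predicted in that round, if there was one. In case (b), the slots stay empty.

---

**Algorithm 1** Boosting with slots

**Input:** $S=((x_i,y_i))_{i=1}^m$, oracle $\mathcal W$, and $k,\beta,\delta$ as in Theorem 2.
**Output:** A $k$-list $\mu$.

1. Let $\eta=\beta/4$, let $T$ be the least positive integer with $\eta^2T\ge1+\ln(mT)$, and let $n=m^w(\frac\beta2,\frac\delta{2T})$. Set $w_1(i,s)=1$ for all $(i,s)\in[m]\times[T]$.
2. For $t=1,\dots,T$:
   - Set $\ell_t(i,s)=h_s(x_i)$ if we are in case (a), $s<t$, and $h_s(x_i)\in\mathcal Y\setminus\{y_i\}$. Otherwise set $\ell_t(i,s)=\perp$.
   - Draw $n$ slots $(i,s)$ independently, with probabilities proportional to $w_t$. Let $h_t$ be the output of $\mathcal W$ on the corresponding triples $(x_i,y_i,\ell_t(i,s))$.
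   - For every slot, set $g_t(i,s)=\sigma_{h_t}(x_i,y_i,\ell_t(i,s))$ and $w_{t+1}(i,s)=w_t(i,s)\,e^{-\eta g_t(i,s)}$.
3. For $\ell\in\mathcal Y$, let $V(x,\ell)=|\{t:h_t(x)=\ell\}|$.
   - In case (a), let $\mu(x)$ consist of a label maximizing $V(x,\cdot)$, with ties broken by a fixed rule.
   - In case (b), let $\mu(x)=\{\ell:V(x,\ell)>T/(k+1)\}$.

---

The output in case (b) has at most $k$ labels, because at most $T$ votes are cast. The inequality $\ln z\le z-1$ at $z=\eta^2T/2$ shows that every integer $T\ge2\eta^{-2}\ln(2m/\eta^2)$ meets the condition in Step 1. This gives the stated number of calls.

**Lemma 9** *If $S$ is $\gamma$-realizable, then with probability at least $1-\delta/2$, Algorithm 1 outputs $\mu$ with $y_i\in\mu(x_i)$ for all $i$.*

**Proof** Let $P_t$ be the distribution of the triples drawn in round $t$. Averaging (3) over $P_t$ gives $\sup_{h\in\mathcal H}\mathbb E_{P_t}\sigma_h\ge\gamma$. Apply (4) in each round, conditionally on the past. With probability at least $1-\delta/2$,
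$$\mathbb E_{P_t}\,\sigma_{h_t}\ge\gamma-2\eta\qquad\text{for all }t.$$
Assume this event, and let $Z_t=\sum_{i,s}w_t(i,s)$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$,
$$Z_{t+1}\le Z_t\big(1-\eta(\gamma-2\eta)+\eta^2\big)\le Z_t\,e^{-\eta(\gamma-3\eta)}.$$
Put $G(i,s)=\sum_tg_t(i,s)$. We have $Z_1=mT\le e^{\eta^2T-1}$, so
$$e^{-\eta G(i,s)}\le Z_{T+1}\le e^{-1-\eta(\gamma-4\eta)T}.$$
Since $4\eta=\beta$ and $\eta<1$, every slot satisfies
$$G(i,s)>(\gamma-\beta)T+1.\tag{5}$$

In case (b), $G(i,s)=V(x_i,y_i)$ and $\gamma-\beta=1/(k+1)$. Hence $y_i\in\mu(x_i)$.

In case (a), (5) says that $G(i,s)>1$. As $V(x_i,y_i)\ge G(i,s)$, the label $y_i$ beats every label with no votes. Now let $\ell\ne y_i$ receive its first vote at $x_i$ in round $s$. Slot $(i,s)$ counts every vote for $y_i$, and subtracts every vote for $\ell$ except the first. Therefore
$$1<G(i,s)=V(x_i,y_i)-V(x_i,\ell)+1,$$
and $y_i$ beats $\ell$ as well. ■

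## 5. Generalization bound

The vote is unweighted, so the output can be rebuilt from the slots that were drawn. This makes Algorithm 1 a sample compression scheme.

**Proof [Proof of Theorem 2]** Fix the random seeds, if any, of the $T$ calls to $\mathcal W$. They are independent of $S$. Let $r=nT$, and call a sequence $\tau\in([m]\times[T])^r$ a *transcript*. Let $\mu_\tau$ be the output of the algorithm when its draws are replaced by $\tau$.

The triple for slot $(i,s)$ in round $t$ depends only on $(x_i,y_i)$ and $h_1,\dots,h_{t-1}$. By induction on $t$, the list $\mu_\tau$ depends only on the at most $r$ examples whose indices occur in $\tau$.

For fixed $\tau$, the other examples are independent of $\mu_\tau$. So the probability that $\mu_\tau$ has error above $\epsilon$ and is correct on all of $S$ is at most $e^{-\epsilon(m-r)}$. The probability that this happens for some $\tau$ is at most
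$$(mT)^re^{-\epsilon(m-r)}\le e^{2r\ln(mT)-\epsilon m}\le\delta/2,$$
using $\epsilon\le1\le\ln(mT)$ and (1). The bound holds for all seeds, and hence for random ones.

The actual output is one of the lists $\mu_\tau$. By Lemma 9, it is correct on $S$ with probability at least $1-\delta/2$. A union bound completes the proof. ■

### 5.1. Necessity of a pairwise learner

Case (a) uses only the following property of $\mathcal W$. Let $P$ be a finitely supported distribution on triples with $\ell\ne y$, whose pairs $(x,y)$ form a $\gamma$-realizable sample. Then, with high probability, $\mathcal W$ returns $h$ with $\mathbb E_P\,\sigma_h\ge\gamma/2$.

Conversely, any algorithm that learns all $\gamma$-realizable distributions to error $1/4$ has this property. It can ignore $\ell$ and still obtain $\mathbb E_P\,\sigma_h\ge3/4-1/4\ge\gamma/2$. So a learner with this property exists if and only if the $\gamma$-realizable distributions are learnable.

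## 6. Closure Properties

Let $\bar{\mathcal H}_\gamma$ be the class of plurality votes over $\mathcal H$, each defined where its margin is at least $\gamma$. Corollary 18 of BHM states that $\bar{\mathcal H}_\gamma$ has finite DS dimension whenever $\mathcal H$ does. This also fails.

**Corollary 10** *There is a class $\mathcal H$ of DS dimension $1$ such that $\bar{\mathcal H}_\gamma$ has infinite DS dimension for every $\gamma\le1/2$.*

**Proof** Take $q=2$ in Section 3. By Lemma 8, the restriction of $\bar{\mathcal H}_\gamma$ to any finite set $U$ contains the pseudo-cube $\{1,2\}^U$. ■

A valid statement uses the *graph dimension* $d_G$. This is the VC dimension of the sets $\{(x,y)\in\mathcal X\times\mathcal Y:h(x)=y\}$, for $h\in\mathcal H$.

**Corollary 11** *If $d_G<\infty$, then every $\gamma$-realizable distribution can be learned to error $\epsilon$, with probability $1-\delta$, from $\tilde O\big((d_G+\ln(1/\delta))/(\gamma^4\epsilon)\big)$ examples.*

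**Proof** For a family of sets of VC dimension $v$, a sample of size $O((v+\ln(1/\delta))/\epsilon^2)$ estimates all their probabilities to within $\epsilon$, with probability $1-\delta$ (Shalev-Shwartz and Ben-David, 2014, Theorem 6.8). Apply this to the pairs $(x,y)$ and to the pairs $(x,\ell)$, with parameters $\epsilon/4$ and $\delta/2$. Every $\mathbb E_P\,\sigma_h$ is then estimated to within $\epsilon/2$.

Maximizing the empirical mean of $\sigma_h$ over $\mathcal H$ is therefore a pairwise learner, with $D=d_G$ in (2). Now apply Theorem 2(a). ■

## Appendix A. Missing proofs of Section 3

**Proof [Proof of Lemma 7]** The learner first draws $n_1=\lceil(4/\epsilon)\ln(2/\delta)\rceil$ examples. Its candidates are the $q$ constant functions with values in $[q]$, together with $h_\nu$ for every name $\nu$ seen as a label. All of these lie in $\mathcal H$. It then draws
$$n_2=\left\lceil\frac8{\epsilon^2}\ln\frac{4(q+n_1)}{\delta}\right\rceil$$
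fresh examples and returns the first candidate with the highest accuracy on them.

Fix a distribution on $\mathcal X\times\mathcal Y$. Choose $\nu=(A,b,j)$ such that the accuracy of $h_\nu$ is within $\epsilon/4$ of the supremum over $\mathcal H$. This accuracy is at most $\mathbb P[y=b]+\mathbb P[y=\nu]$.

If $\mathbb P[y=\nu]\le\epsilon/4$, then the constant $b$ is within $\epsilon/2$ of the supremum. Otherwise $h_\nu$ is a candidate, except with probability $e^{-\epsilon n_1/4}\le\delta/2$. In both cases, with probability at least $1-\delta/2$, some candidate is within $\epsilon/2$ of the supremum.

By Hoeffding's inequality, the second sample estimates the accuracy of every candidate to within $\epsilon/4$, except with probability $2(q+n_1)e^{-n_2\epsilon^2/8}\le\delta/2$. When both events hold, the returned hypothesis is within $\epsilon$ of the supremum. Finally, $n_1+n_2=O\big(\epsilon^{-2}\ln\frac q{\epsilon\delta}\big)$. ■
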